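# A sharp time horizon for the iterated NTK approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what happens when the neural tangent kernel (NTK) approximation is fed its own prediction: the kernel is recomputed along the predicted path of the weights, and the linear dynamics are solved again. For a model $h$ rescaled by $\alpha$, with initial square loss $R_0$, we show that $k$ passes give relative error at most $(T/T_k)^k$ at time $T$, where $T_k=k\alpha/(e\operatorname{Lip}(Dh)\sqrt{2R_0})$. The size and conditioning of the kernel play no role, and the case $k=1$ recovers the $O(T/\alpha)$ bound of Boix-Adserà and Littwin. For large $k$ the horizon $T_k$ is sharp, including the constant $1/e$. No method that inspects the model in $k$ rounds can extend this horizon by more than a constant factor.

## 1 Introduction

The NTK approximation [3] replaces the nonlinear dynamics of training by a linear equation. Chizat, Oyallon and Bach [2] traced its accuracy to the scale $\alpha$ of the model's outputs. Boix-Adserà and Littwin [1] then found its worst-case lifetime under the square loss: it lasts for a time of order $\alpha$, however large or ill-conditioned the kernel is.

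The approximation is not self-consistent. It computes the kernel as though the weights never moved, and then predicts a path along which they do move. One can recompute the kernel along that path, solve the new linear equation, and repeat. This suggests a question:

> *If the NTK approximation is fed its own prediction, how much training time does each pass buy?*

It is not clear that there is any gain, since beyond time of order $\alpha$ the first prediction may already be wrong. We show that each pass buys a fixed amount of time, and we determine that amount.

### 1.1 The lazy training setting and the iteration

**Rescaled training.** Let $h:\mathbb R^p\to\mathcal F$ be a differentiable model with values in a Hilbert space, and let $R(y)=\frac12\|y-y^*\|^2$. As in [1, 2], the weights start at $w_0$ and follow the gradient flow of $\alpha^{-2}R(\alpha h(w))$. In terms of the residual $r=y^*-\alpha h(w)$,

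$$\dot r=-A_tA_t^\top r,\qquad \dot w=\alpha^{-1}A_t^\top r,\qquad A_t=Dh(w(t)).\tag{1}$$

**Iterated NTK approximation.** Set $w^{(0)}(t)=w_0$. For $k\ge1$, solve the linear system

$$\dot r^{(k)}=-B_tB_t^\top r^{(k)},\qquad \dot w^{(k)}=\alpha^{-1}B_t^\top r^{(k)},\qquad B_t=Dh(w^{(k-1)}(t)),\tag{2}$$

with the same initial conditions as (1). The *$k$-pass NTK approximation* of $\alpha h(w(t))$ is $y^{(k)}(t)=y^*-r^{(k)}(t)$. Each pass is a kernel gradient flow whose time-dependent kernel is fixed in advance. The first pass is the usual NTK approximation.

**What is known for one pass.** Write $R_0=R(\alpha h(w_0))$ and $\kappa=\frac T\alpha\operatorname{Lip}(Dh)\sqrt{R_0}$.

**Proposition 1.1** (Theorem 1.2 of [1]). *If $Dh$ is $\operatorname{Lip}(Dh)$-Lipschitz on the ball of radius $\rho$ about $w_0$, and $0\le T\le\alpha^2\rho^2/R_0$, then*

$$\|\alpha h(w(T))-y^{(1)}(T)\|\le\min(6\kappa\sqrt{R_0},\sqrt{8R_0}).$$

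### 1.2 Our results

Define the horizon

$$T_k=\frac{k\,\alpha}{e\operatorname{Lip}(Dh)\sqrt{2R_0}},\qquad\text{so that}\qquad \frac{T}{T_k}=\frac{\sqrt2\,e\,\kappa}{k}.$$

**Theorem 1.2** (Error after $k$ passes). *Under the hypotheses of Proposition 1.1, for every $k\ge1$,*

$$\|\alpha h(w(T))-y^{(k)}(T)\|\le\Big(\frac T{T_k}\Big)^k\sqrt{2R_0},\qquad \|w(T)-w^{(k)}(T)\|\le\Big(\frac T{T_k}\Big)^k\frac{\sqrt{TR_0/k}}{\alpha}.$$

Shortly before $T_k$, the error is therefore exponentially small in $k$. Shortly after $T_k$, it can be almost as large as the initial residual.

**Theorem 1.3** (Converse for the iteration). *For each $\gamma\in(0,1)$ there is a $k_0$ with the following property. For all positive values of $\alpha$, $\operatorname{Lip}(Dh)$ and $R_0$, there are a model $h:\mathbb R\to\mathbb R$, an initialization and a target with these values such that*

$$|\alpha h(w(T))-y^{(k)}(T)|\ge(1-\gamma)\sqrt{2R_0}\qquad\text{for all }k\ge k_0\text{ and }T\ge(1+\gamma)T_k.$$

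Another method might make better use of its $k$ looks at the model. To cover all such methods, define a *$(k,N)$-predictor* to be a randomized algorithm that works in $k$ rounds. In each round it chooses $N$ points of $\mathbb R^p$, using the earlier answers, and is told $h$ and all derivatives of $h$ at those points. It then outputs an estimate $\hat y$ of $\alpha h(w(T))$. It knows all the problem data except $h$, and its computation is unrestricted.

The iteration becomes a $(k,N)$-predictor if each pass evaluates $Dh$ at only $N$ equally spaced times. For $T\le T_k$, this adds at most $k^2e^kN^{-1}\sqrt{2R_0}$ to the bound on the output error (Appendix A.3).

**Theorem 1.4** (Converse for all methods). *For each $\gamma\in(0,1)$ there are $c,C>0$ with the following property. Fix integers $k,N\ge1$ and positive $\alpha,T,\operatorname{Lip}(Dh),R_0$. For each bound below, there is a finite family of $C^\infty$ models with these values, with common $w_0$ and $y^*$, and with $p\le Ck\log(2kN)$. Every $(k,N)$-predictor satisfies the bound on some member of the family with probability at least $1/3$:*

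$$\text{(a)}\quad\|\alpha h(w(T))-\hat y\|\ge c\,e^{-C\kappa}\Big((1-\gamma)\frac T{T_k}\Big)^k\sqrt{R_0};$$

$$\text{(b)}\quad\|\alpha h(w(T))-\hat y\|\ge c\sqrt{R_0},\quad\text{provided that }T\ge CT_k.$$

When $T\le CT_k$ we have $\kappa=O(k)$, so (a) gives a lower bound $(c'T/T_k)^k\sqrt{R_0}$ with $c'$ universal. When $k\to\infty$ and $T/T_k\to0$, it gives $((1-o(1))T/T_k)^k\sqrt{R_0}$. In that regime no method improves even the constant in the base of Theorem 1.2.

**Comparison to [1].** For $k=1$, Theorem 1.2 gives the error $2e\kappa\sqrt{R_0}$, and $2e<6$. Our proof is short, and it also removes the total variation term from the product integral bound of [1] (Corollary 3.2). For larger $k$, the same hypotheses now reach any value of $\kappa$, using about $\sqrt2e\kappa$ passes. The converse in [1] concerns the linearized model, whereas Theorem 1.4 with $k=1$ covers every approximation built from derivatives at initialization.

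### 1.3 Additional related literature

**Corrections to the NTK.** Taylorized training [4] and the neural tangent hierarchy [5] refine the NTK approximation using higher derivatives at initialization. For two-layer networks of width $m$, the order-$k$ model of [4] has error $O(m^{-k/2})$ on a fixed time interval. The bounds of [5] cover deep random networks, on time intervals shorter than $\sqrt m$. The iterative linearisation of [6] refreshes the Jacobian periodically during a single run, whereas (2) revisits the whole time interval in each pass.

**Iterating on trajectories.** Scheme (2) is an instance of a classical idea, found in Picard iteration, in the freezing of coefficients for quasilinear equations, and in waveform relaxation [7]. See [9] for recent work on parallel-in-time methods. The exponential weight in our proof goes back to Bielecki [8]. To our knowledge, what is new for (2) is a rate independent of the kernel, together with its exact constant.

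**Lower bounds on rounds.** Hiding a chain of directions, to be discovered one per round, goes back to Nemirovski [10]. Smooth chains are used for finding stationary points in [11, 12], and round lower bounds for sampling appear in [13, 14]. Part (b) of Theorem 1.4 is a direct adaptation of the method of [11, 12]. Factorial error bounds resembling (a) are known for Hamiltonian simulation [15]. The main work in (a) is to avoid losing a constant factor at each link of the chain.

## 2 Application to neural networks

Consider the two-layer network of [1],

$$f_w(x)=\frac1{\sqrt m}\sum_{i=1}^m a_i\,\sigma(\sqrt m\langle u_i,x\rangle),\qquad h(w)=\frac1{\sqrt n}\big(f_w(x_1),\dots,f_w(x_n)\big).$$

**Corollary 2.1.** *Suppose that $\sigma\in C^2$ has $|\sigma|,|\sigma'|,|\sigma''|\le K$, that all $\|x_j\|\le1$, and that initially $|a_i|\le1/\sqrt m$. Put $\nu=KT\sqrt{2R_0}/\alpha$. For all $m,n,k$ and $T$,*

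$$\|\alpha h(w(T))-y^{(k)}(T)\|\le\Big(\frac{e\nu(2+\nu)}k\Big)^k\sqrt{2R_0}.$$

*If the $a_i$ are not trained, then $\nu(2+\nu)$ can be replaced by $\nu$.*

The proof is in Appendix D. To interpret the bound, take $K,R_0=O(1)$. In the NTK parametrization $\alpha=\sqrt m$, the $k$-pass approximation is valid until a time of order $\sqrt{km}$, or $k\sqrt m$ with a frozen output layer. At a fixed time its error is $O(m^{-k/2})$. This is the rate of [4], obtained here from only two derivatives of $\sigma$.

In the mean-field parametrization $\alpha=1$, training need not be lazy. Still, $O(1+T^2)$ passes give any fixed accuracy, at every width.

## 3 Proof ideas

### 3.1 Proof ideas for Theorem 1.2

**First attempt: Picard iteration.** Ordinary Picard iteration converges at the rate $(\Lambda T)^k/k!$, where $\Lambda$ is the Lipschitz constant of the vector field. For training, $\Lambda$ includes the norm of the kernel. That term does not shrink as $\alpha$ grows, and our hypotheses do not bound it.

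**Second attempt: reusing the bound of [1].** Theorem A.8 of [1] compares the flows driven by two Jacobian paths $A_t$ and $B_t$ without reference to their size. However, it uses the supremum and total variation of $A_t-B_t$. These quantities do not distinguish an early discrepancy from a late one, which has had little time to do harm.

**Our approach: a weighted energy inequality.** We use an estimate that is local in time and also controls the velocity of the weights. Since it will be applied $k$ times, its constant has to be exact.

**Lemma 3.1.** *Let $A_t,B_t:\mathbb R^p\to\mathcal F$ be bounded and piecewise continuous in $t$. Let $\dot r=-A_tA_t^\top r$ and $\dot{\tilde r}=-B_tB_t^\top\tilde r$, with $r(0)=\tilde r(0)=r_0\ne0$. For $\gamma\ge0$ put*

$$q(t)=1-\frac{\|r(t)\|^2}{\|r_0\|^2},\qquad\omega(t)=(\gamma+q(t))^{-1/2}.$$

*At continuity points where $\gamma+q>0$,*

$$\frac d{dt}\big(\omega\|\tilde r-r\|^2\big)+\omega\|B_t^\top\tilde r-A_t^\top r\|^2\le(1+\gamma)\|r_0\|^2\,\omega\,\|B_t-A_t\|^2.$$

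*Proof.* Write $C=B-A$, $\varepsilon=\tilde r-r$, $v=A^\top r$ and $z=B^\top\tilde r-v$. Then $B^\top\varepsilon=z-C^\top r$ and $\dot\varepsilon=-Bz-Cv$. Hence

$$\begin{aligned}\frac d{dt}\|\varepsilon\|^2&=-2\|z\|^2+2\langle C^\top r,z\rangle-2\langle\varepsilon,Cv\rangle\\&\le-\|z\|^2+\|C\|^2\|r\|^2+(\gamma+q)\|r_0\|^2\|C\|^2+\frac{\|v\|^2}{(\gamma+q)\|r_0\|^2}\|\varepsilon\|^2.\end{aligned}$$

The two middle terms sum to $(1+\gamma)\|r_0\|^2\|C\|^2$. Since $\dot q=2\|v\|^2/\|r_0\|^2$, the coefficient of $\|\varepsilon\|^2$ is $-\dot\omega/\omega$. Multiplying by $\omega$ finishes the proof. ∎

**Corollary 3.2.** *The time-evolution operators $P_A,P_B$ of these two equations on $[0,T]$ satisfy*

$$\|P_A-P_B\|\le2\Big(\int_0^T\|A_t-B_t\|^2dt\Big)^{1/2}.$$

*Proof.* Integrate Lemma 3.1 with $\gamma=1/2$. The weight $\omega$ varies by a factor of at most $\sqrt3$, and $\frac32\sqrt3<4$. ∎

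For Theorem 1.2 we take $\gamma=0$. The weight is then singular at $t=0$, but it is integrable and nonincreasing. In the $L^2$ norm with weight $\omega(t)e^{-2kt/T}$, each pass multiplies the error in the velocity by at most $\sqrt2\kappa/k$. Removing the weight at the end costs a factor $e^k$.

### 3.2 Proof ideas for Theorem 1.3

Take $h'(w)=\min(|w-a|,1)$ for a small $a>0$, and start at $0$. True training never passes the critical point $a$. The first pass does not see this obstacle and overshoots. Later passes inherit the large kernel from beyond $a$, and they overshoot too. We show that each pass postpones the overshoot by at most about $1/e$ units of normalized time, on average.

### 3.3 Proof ideas for Theorem 1.4

We would like hidden coordinates that obey $\dot a_{j+1}\approx a_j$, so that $a_j$ grows like $t^j/j!$. The obvious potential $\sum_ja_ja_{j+1}$ has Hessian norm close to $2$, because consecutive links overlap. Normalizing it would lose a factor $2^k$.

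We instead make each link exactly linear near the value that $a_j$ should currently have, and switch on the next link only inside that region. One additional weight serves as a clock and tells each link where its linear region should be. Consecutive links are then never curved at the same point, up to small errors.

## 4 Discussion

The quantity $\kappa$ of [1] keeps a meaning after lazy training ends. It measures how many successive kernel flows are needed, in the worst case, to reproduce training.

Our results have several limitations. We count passes rather than total work, and our sufficient number of Jacobian evaluations per pass is exponential in $k$. The converses constrain only $\operatorname{Lip}(Dh)$, so models with bounded higher derivatives may admit better methods. We also treat only gradient flow on the square loss.

One constant remains open. The horizon $T_k$ is asymptotically exact for iteration (2), but among all $k$-round methods we locate the horizon only up to a universal factor. Can extrapolating between passes improve on $1/e$, and what is the best possible constant?

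## Appendix A: Proof of Theorem 1.2

### A.1 Notation and basic facts

Throughout the appendices, write $L=\operatorname{Lip}(Dh)$, $r_0=r(0)$, and

$$\mu=\sqrt2\kappa=TL\|r_0\|/\alpha,\qquad\text{so that}\qquad T/T_k=e\mu/k.$$

We first recall the weight-change bound used in [1, 2], which also applies to every pass. From (2), $\frac d{dt}\frac12\|r^{(j)}\|^2=-\alpha^2\|\dot w^{(j)}\|^2$. By Cauchy–Schwarz,

$$\|w^{(j)}(t)-w_0\|\le\sqrt{tR_0}/\alpha\le\rho\qquad(0\le t\le T).$$

The same holds for $w$. Thus all the paths stay in the ball where $Dh$ is $L$-Lipschitz.

If $Dh(w_0)^\top r_0=0$, all the paths are constant and there is nothing to prove. Assume otherwise, and let $T>0$. Define $q$ from the true residual as in Lemma 3.1, and let $\omega=q^{-1/2}$. Then $\omega\ge1$ is nonincreasing. Since $\dot q(0)>0$, we have $\omega(t)=O(t^{-1/2})$ as $t\to0$.

Put $\lambda=k/T$ and

$$\|g\|_*^2=\int_0^Te^{-2\lambda t}\omega(t)\|g(t)\|^2dt.$$

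By the monotonicity of $\omega$,

$$e^{-\lambda t}\sqrt{\omega(t)}\int_0^t\|g(u)\|\,du\le\int_0^te^{-\lambda(t-u)}\,e^{-\lambda u}\sqrt{\omega(u)}\|g(u)\|\,du.$$

Young's convolution inequality therefore gives

$$\Big\|t\mapsto\int_0^t\|g(u)\|\,du\Big\|_*\le\frac{\|g\|_*}\lambda.\tag{3}$$

### A.2 The effect of one pass

Let $z_j=\alpha(\dot w^{(j)}-\dot w)$. Since $z_0=-A_t^\top r$,

$$\|z_0\|_*^2\le\frac{\|r_0\|^2}2\int_0^T\frac{\dot q}{\sqrt q}\,dt\le\|r_0\|^2.\tag{4}$$

For $j\ge1$, apply Lemma 3.1 with $\gamma=0$, $A_t=Dh(w(t))$ and $B_t=Dh(w^{(j-1)}(t))$. Multiply by $e^{-2\lambda t}$ and integrate by parts, discarding the nonnegative term that comes from differentiating the exponential. The boundary term at $0$ vanishes, since $\|r^{(j)}-r\|=O(t)$. Using $\omega(T)\ge1$, we obtain

$$e^{-2k}\|r^{(j)}(T)-r(T)\|^2+\|z_j\|_*^2\le\|r_0\|^2\|B-A\|_*^2.\tag{5}$$

Next, $\|B_t-A_t\|\le\frac L\alpha\int_0^t\|z_{j-1}\|$. So (3) gives

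$$\|r_0\|\,\|B-A\|_*\le\frac\mu k\|z_{j-1}\|_*.\tag{6}$$

Combining (4), (5) and (6) for $j=1,\dots,k$ yields

$$\max\big(e^{-k}\|r^{(k)}(T)-r(T)\|,\ \|z_k\|_*\big)\le(\mu/k)^k\|r_0\|.$$

This proves the bound on the outputs. For the weights, Cauchy–Schwarz gives

$$\alpha\|w^{(k)}(T)-w(T)\|\le\int_0^T\|z_k\|\,dt\le\frac{e^k}{\sqrt{2\lambda}}\|z_k\|_*\le\Big(\frac{e\mu}k\Big)^k\sqrt{TR_0/k}.\qquad∎$$

### A.3 Finitely many evaluations per pass

Replace $B_t$ in pass $j$ by $Dh(w^{(j-1)}(\underline t))$, where $\underline t=\frac TN\lfloor Nt/T\rfloor$. The weight-change bound and (5) still hold. Now

$$\|B_t-A_t\|\le\frac L\alpha\int_0^t\|z_{j-1}\|+\frac L\alpha\int_{(t-T/N)_+}^t\|z_0\|.$$

By the proof of (3), the last integral has $*$-norm at most $(T/N)\|z_0\|_*$. So the right side of (6) grows by at most $\mu\|r_0\|/N$. If $\mu\le k$, summing over the passes adds at most $k\mu e^k\|r_0\|/N\le k^2e^k\|r_0\|/N$ to the final bound.

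## Appendix B: Proof of Theorem 1.3

### B.1 Normalization

Call a model $f$ *normalized* if $f(0)=0$, $\operatorname{Lip}(Df)\le1$, and it is trained from $0$ with $\alpha=1$ towards a unit vector $y$. Given such a model, set

$$h(w)=\frac{\sqrt{2R_0}}\alpha f(\zeta w),\qquad\zeta^2=\frac{\alpha L}{\sqrt{2R_0}},\qquad w_0=0,\qquad y^*=\sqrt{2R_0}\,y.$$

Then $Dh$ is $L$-Lipschitz and the initial loss is $R_0$. Multiply weights by $\zeta$, divide residuals by $\sqrt{2R_0}$, and multiply time by $L\sqrt{2R_0}/\alpha$. This turns (1) and (2) for $h$ into the same equations for $f$. It therefore suffices to prove both converses for normalized models at time $\mu$.

### B.2 Propagation of the overshoot

Choose $\beta\in(0,1)$ with $\beta(1+\gamma/2)>1$. By Stirling's formula, there is an integer $n$ such that $S=(1+\gamma/2)n/e$ satisfies $(\beta S)^n/n!\ge2$. Put $H=e^{2S}$, and choose $a\in(0,\gamma)$ with $a(1+H)\le1-\beta$.

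Let $f(0)=0$ and $f'(u)=J(u)=\min(|u-a|,1)$, with target $1$. The true flow stays in $[0,a)$, so its output is at most $a^2/2\le\gamma/2$.

Write $(u_j,r_j)$ for pass $j$, so that

$$\dot u_j=J(u_{j-1})r_j,\qquad\dot r_j=-J(u_{j-1})^2r_j.$$

Then $r_j>0$ and $u_j$ is nondecreasing. Since $J\le1$, we also have $1-r_j\le u_j$. Define the nondecreasing functions

$$g_j(t)=\min\big((u_j(t)/a-1)_+,\,H\big),$$

and note that $J(u_j)\ge ag_j$. If $g_j(t)<H$, then $u_j\le1-\beta$ on $[0,t]$, and so $r_j\ge\beta$ there. Integrating the equation for $u_j$ gives

$$g_j(t)\ge\min\Big(H,\ \beta\int_0^tg_{j-1}-1\Big).\tag{7}$$

Suppose that $g_j(t_0)\ge e^S$. By (7) and induction on $i$,

$$g_{j+i}(t_0+t)\ge e^S\frac{(\beta t)^i}{i!}-\sum_{l=0}^{i-1}\frac{t^l}{l!}\qquad(0\le t\le S).$$

The right side never exceeds $H$, so the minimum in (7) does not interfere. Taking $i=n$ and $t=S$ shows that

$$g_j(t_0)\ge e^S\quad\Longrightarrow\quad g_{j+n}(t_0+S)\ge e^S.\tag{8}$$

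The first pass is $u_1(t)=(1-e^{-a^2t})/a$, so $g_1$ eventually equals $H$. By (7), so does every $g_j$. Fix $t_*$ with $g_1(t_*),\dots,g_n(t_*)\ge e^S$. For $k\ge2$, repeated use of (8) gives $g_{k-1}(t)\ge1$ whenever $t\ge t_*+(1+\gamma/2)k/e$.

From that time on, $J(u_{k-1})\ge a$. Hence, for $\mu\ge(1+\gamma)k/e$,

$$r_k(\mu)\le\exp\Big(-a^2\Big(\frac{\gamma k}{2e}-t_*\Big)\Big).$$

This is at most $\gamma/2$ once $k\ge k_0(\gamma)$. The predicted output is then at least $1-\gamma/2$, while the true output is at most $\gamma/2$. ∎

## Appendix C: Proof of Theorem 1.4

### C.1 Hiding a chain of directions

We work with normalized models. The weights consist of blocks $x_1,\dots,x_{k+1}\in\mathbb R^d$ and, in part (a), one more scalar. The models are indexed by unit vectors $v_1,\dots,v_{k+1}\in\{\pm d^{-1/2}\}^d$, and we write $a_j=\langle v_j,x_j\rangle$.

**Lemma C.1.** *Let $d\ge2\eta^{-2}\log(12k(k+1)N)$. Suppose that the models have the form $f_0+f_1+\dots+f_k$, where:*

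1. *The function $f_j$ is determined by $v_1,\dots,v_{j+1}$.*
2. *For $j\ge1$, $f_j$ vanishes near every point with $|a_i|\le\eta\|x_i\|$ for both $i=j$ and $i=j+1$.*
3. *Negating $v_{k+1}$ changes the trained output at time $\mu$ by at least $2D$.*

*Then every $(k,N)$-predictor has error at least $D$ on some model, with probability at least $1/3$.*

*Proof.* Fix the predictor's randomness, and draw the $v_j$ independently and uniformly. Consider a modified run in which round $i$ is answered using $f_0+\dots+f_{i-1}$. By induction, its queries in round $i$ depend only on $v_1,\dots,v_{i-1}$, and its output depends only on $v_1,\dots,v_k$. By condition 3, that output has error at least $D$ with probability at least $1/2$.

By Hoeffding's inequality, a query in round $i$ violates $|a_j|\le\eta\|x_j\|$ for a given $j\ge i$ with probability at most $2e^{-d\eta^2/2}$. With probability at least $5/6$, no such violation occurs in the modified run. In that event, condition 2 shows that the real and modified runs coincide. So the real run has error at least $D$ with probability at least $1/3$. Averaging over the predictor's randomness finishes the proof. ∎

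We take the least admissible $d$. Below, $\eta$ depends only on $\gamma$, which gives the stated bound on $p$.

Fix three smooth auxiliary functions:

- $\phi:\mathbb R\to[0,1]$ is nondecreasing, vanishes exactly on $(-\infty,1]$, and equals $1$ on $[2,\infty)$.
- $\chi(x)=1-\phi(\|x\|)$, on any Euclidean space. Its first two derivatives are bounded independently of the dimension.
- $\psi:\mathbb R\to[-2,2]$ satisfies $\psi(t)=t$ on $[-1,1]$, $0\le\psi'\le1$, and $\psi'(t)=0$ for $|t|\ge2$.

### C.2 A single link

For part (a), we may assume that $\gamma<1/10$ and prove the bound with $6\gamma$ in place of $\gamma$.

**Lemma C.2.** *There are $\delta\in(0,1/4)$ and a smooth, compactly supported $g:\mathbb R^2\to\mathbb R$ with $\|\nabla^2g\|\le1+\gamma$, such that $g=0$ within distance $\delta$ of $(0,0)$ and $g(X,Y)=Y$ within distance $\delta$ of $(1,0)$.*

*Proof.* Let $Q(z)=z_1z_2$, and let $\zeta:\mathbb R\to[0,1]$ be smooth with $|\zeta'|,|\zeta''|\le\gamma/3$. The function $\zeta(\log\|z\|)$ has gradient norm at most $\gamma/(3\|z\|)$ and Hessian norm at most $2\gamma/(3\|z\|^2)$. Also $|Q|\le\|z\|^2/2$, $\|\nabla Q\|=\|z\|$ and $\|\nabla^2Q\|=1$. So $Q(z)\zeta(\log\|z\|)$ has Hessian norm at most $1+\gamma$.

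Such a $\zeta$ can pass between $0$ and $1$ on any sufficiently long interval. Starting from $XY$, use these cutoffs in three disjoint regions:

- Within distance $1/4$ of the origin, switch off $XY$ near the origin.
- Within distance $1/4$ of $(1,0)$, write $XY=Y+(X-1)Y$ and switch off the second term near $(1,0)$.
- Outside the disc of radius $2$, switch off $XY$ near infinity. ∎

For a constant $M\ge2$, define

$$G_j(x)=g(a_j,a_{j+1})\,\chi\big((x_j,x_{j+1})/M\big).$$

Since $g$ and $\nabla g$ are bounded, we can choose $M=M(\gamma)$ so large that

$$\nabla^2G_j=\chi\big((x_j,x_{j+1})/M\big)\,\nabla_x^2[g(a_j,a_{j+1})]+E_j,\qquad\|E_j\|\le\gamma.\tag{9}$$

From now on, $O(\cdot)$ hides constants that depend only on $\gamma,g,\delta,M$ and the auxiliary functions. We choose $\theta>0$ sufficiently small in terms of these.

### C.3 The model for part (a)

Set

$$b=\sqrt{\frac\theta{2\mu}},\qquad\ell=2\mu b,\qquad\beta=1-4\gamma,\qquad\beta_j=\min\Big(\beta,\frac{(j+1)\theta}{2\mu}\Big),$$

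so that $b\ell=\theta$. Let $c_1=\theta\ell$ and $c_{j+1}=2\mu\beta_jc_j/(j+1)$. Then $c_{j+1}\le\theta c_j$.

For a small $\Delta>0$, define delayed versions of the monomials by

$$\pi_1(\tau)=\tau,\qquad\pi_{j+1}(\tau)=(j+1)\int_0^\tau\phi\Big(\frac u{j\Delta}\Big)\pi_j(u)\,du.$$

These are smooth, and $\pi_j(\tau)>0$ exactly when $\tau>(j-1)\Delta$. For $\tau>0$,

$$\frac{\pi_{j+1}(\tau)}{\tau^{j+1}}=(j+1)\int_0^1\phi\Big(\frac{\tau u}{j\Delta}\Big)\frac{\pi_j(\tau u)}{(\tau u)^j}\,u^j\,du.$$

By induction, $\pi_j(\tau)/\tau^j$ is nondecreasing in $\tau$, is at most $1$, and tends to $1$ as $\Delta\to0$. The same formula then gives $\pi_{j+1}\le\tau\pi_j$. Fix $\Delta$ so small that

$$\pi_{k+1}(\tau_0)\ge\tfrac12\tau_0^{k+1},\qquad\text{where }\tau_0=(1-\gamma)/2.\tag{10}$$

Let $s$ be the scalar weight, which is our clock, and put

$$\tau=\psi(s/\ell),\qquad\xi_j(s)=c_j\pi_j(\tau),\qquad\phi_j(s)=\phi(\tau/(j\Delta)).$$

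With primes denoting $d/ds$, we have for $s>0$

$$\xi_{j+1}\le2\theta\xi_j,\qquad|\xi_j'|+\xi_j|\phi_j'|=O((4\theta)^j),\qquad\xi_j|\xi_j''|+\xi_j^2|\phi_j''|=O((4\theta)^{2j}).\tag{11}$$

Indeed, the first two $\tau$-derivatives of $\phi(\tau/(j\Delta))$ are $O(\tau^{-1})$ and $O(\tau^{-2})$, uniformly in $j$ and $\Delta$. Those of $\pi_j$ are therefore $O(j\tau^{j-1})$ and $O(j^2\tau^{j-2})$. Now (11) follows from $\tau\le2$, $\tau'=O(\ell^{-1})$, $\tau''=O(\ell^{-2})$ and $c_j\le\theta^j\ell$.

The definitions also give, for $|s|<\ell$,

$$\xi_1'=\theta,\qquad b\,\xi_{j+1}'=\beta_j\phi_j\xi_j.\tag{12}$$

Define the links

$$F_j(s,x)=\beta_j\phi_j\,\xi_j^2\,G_j(x/\xi_j)\,\Omega_j,\qquad\Omega_j=\chi\Big(\frac{3\,(a_{j-1}-\xi_{j-1},\,a_j)}{\delta\,\xi_{j-1}}\Big),$$

with $\Omega_1=1$, and with $F_j=0$ wherever $\tau\le j\Delta$. The denominators are positive for $\tau>(j-1)\Delta$, so each $F_j$ is smooth. The model is

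$$f(s,x)=\big(F(s,x),\ b\,x_{k+1}\big)\in\mathbb R\times\mathbb R^d,\qquad F=b(s+\theta a_1)+\sum_{j=1}^kF_j,$$

and the target is $(1,0)$. Note that $f(0)=0$.

Take $f_j=(F_j,0)$ for $j\ge1$, and let $f_0$ be the remaining linear part. Condition 1 of Lemma C.1 is immediate. Condition 2 holds with $\eta=\delta/(4M)$. To see this, note that $F_j$ vanishes near any point with $\tau<j\Delta$. At any other point covered by condition 2, either $\|(x_j,x_{j+1})\|>2M\xi_j$ or $\|(a_j,a_{j+1})\|\le\delta\xi_j/2$. In both cases $G_j(x/\xi_j)$ vanishes nearby.

### C.4 Bound on the curvature

**Lemma C.3.** *For sufficiently small $\theta$, we have $\operatorname{Lip}(Df)\le1$.*

*Proof.* It suffices to show that $\|\nabla^2F\|\le1$.

*Derivatives involving the clock.* Regard $\xi_j^2G_j(x/\xi_j)\Omega_j$ as a function of the independent variables $(\xi_j,\xi_{j-1},x)$, with $0<\xi_j\le\xi_{j-1}$. The function $G_j$ is supported in a ball of radius $2M$ in the two blocks on which it depends. The first two derivatives of $\Omega_j$ are $O(\xi_{j-1}^{-1})$ and $O(\xi_{j-1}^{-2})$. So the product is $O(\xi_j^2)$, its gradient is $O(\xi_j)$, and its Hessian is $O(1)$. The chain rule and (11) give

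$$\|\partial_s\nabla_xF_j\|+|\partial_s^2F_j|=O\big((4\theta)^{\max(j-1,1)}\big).$$

These terms sum to $O(\theta)$.

*Derivatives in $x$.* Since $\xi_j\le2\theta\xi_{j-1}$,

$$\nabla_x^2F_j=\beta_j\phi_j\Omega_j\,(\nabla^2G_j)(x/\xi_j)+O(\theta).$$

The remainder acts only on blocks $j-1,j,j+1$. Grouping the indices modulo $3$ shows that the remainders sum to $O(\theta)$. Now substitute (9). Grouping by parity shows that the terms $E_j$ contribute at most $2\beta\gamma$.

The $j$th remaining term has norm at most $\beta(1+\gamma)$ and acts on blocks $j,j+1$. If it is nonzero and $j\ge2$, then $\Omega_j\ne0$. This places $(a_{j-1},a_j)/\xi_{j-1}$ within distance $2\delta/3$ of $(1,0)$, where $g$ is linear, so the $(j-1)$th term is zero. The nonzero terms therefore act on disjoint blocks. Altogether,

$$\|\nabla^2F\|\le\beta(1+3\gamma)+O(\theta)\le1-\gamma+O(\theta)\le1.\qquad∎$$

### C.5 The training trajectory, and proof of part (a)

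Let $U$ be the set of points with $0\le s<\ell$ such that $x_j=a_jv_j$ and $|a_j-\xi_j|\le\delta\xi_j/4$ for all $j\le k+1$.

At a point of $U$ with $\xi_j>0$, the pair $(a_j,a_{j+1})/\xi_j$ is within $\delta/4+4\theta<\delta/3$ of $(1,0)$. The same holds for the preceding pair. Both $\chi$ factors in $F_j$ therefore equal $1$ nearby, and (12) gives

$$F_j=\beta_j\phi_j\xi_ja_{j+1}=b\,\xi_{j+1}'a_{j+1}.$$

If $\xi_j=0$, all three expressions vanish nearby. So, near every point of $U$, the function $F$ agrees with

$$\tilde F=b\Big(s+\sum_{j=1}^{k+1}\xi_j'(s)\,a_j\Big).$$

We train $(\tilde F,bx_{k+1})$ and show that its trajectory stays in $U$ until time $\mu$. By uniqueness, it is then also the trajectory of $f$.

Put $\varrho=1-\tilde F$ and $\Sigma=\sum_j\xi_j''a_j$. The flow keeps $x_j=a_jv_j$ and satisfies

$$\dot s=b\varrho(1+\Sigma),\qquad\dot a_j=b\varrho\,\xi_j'\quad(j\le k),\qquad\dot a_{k+1}=b\varrho\,\xi_{k+1}'-b^2a_{k+1}.$$

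Consider the maximal initial interval on which $s<\ell$, $|\Sigma|<1/2$ and $|\varrho-1|<1/2$. On it $s$ increases, and

$$\frac{da_j}{ds}=\frac{\xi_j'}{1+\Sigma}\quad(j\le k),\qquad\frac{da_{k+1}}{ds}=\frac{\xi_{k+1}'}{1+\Sigma}-\frac b{\varrho(1+\Sigma)}a_{k+1}.\tag{13}$$

Since $\xi_j'\ge0$, it follows that $0\le a_j\le2\xi_j$. By (11) and $\xi_j\le\ell$, we get $\Sigma=O(\theta^2)$ and $\tilde F=O(b\ell)=O(\theta)$.

Substitute these estimates back into (13). The damping term in the last equation costs a factor between $e^{-4b\ell}=e^{-4\theta}$ and $1$. Hence, uniformly in $j$,

$$a_j=(1+O(\theta))\xi_j,\qquad\dot s=(1+O(\theta))b.$$

For small $\theta$, the trajectory thus stays in $U$, and the interval ends only when $s$ reaches $\ell=2\mu b$. This happens after time $\mu$. At time $\mu$ we have $\tau=\frac12+O(\theta)\ge\tau_0$.

The second component of the trained output is $Dv_{k+1}$, where $D=b\,a_{k+1}(\mu)$ does not depend on the hidden vectors. This verifies condition 3 of Lemma C.1. By (10), $D\ge\frac14b\,c_{k+1}\tau_0^{k+1}$.

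To estimate $c_{k+1}$, put $n=2\mu\beta/\theta$. Then

$$c_{k+1}=\theta\ell\prod_{j=2}^{k+1}\frac{2\mu\beta}j\min\Big(1,\frac jn\Big)\ge\theta\ell\,\frac{(2\mu\beta)^k}{(k+1)!}\cdot\frac{\lfloor n\rfloor!}{n^{\lfloor n\rfloor}}\ge\theta\ell\,\frac{(2\mu\beta)^k}{(k+1)!}\,e^{-n}.$$

Therefore

$$D\ge\frac{\theta^2}{16}\,e^{-2\mu/\theta}\,\frac{((1-5\gamma)\mu)^k}{(k+1)!}\ge c\,e^{-2\mu/\theta}\Big((1-6\gamma)\frac{e\mu}k\Big)^k$$

for some $c=c(\gamma)>0$, by Stirling's formula. Lemma C.1 now proves part (a). ∎

### C.6 Proof of part (b)

Here we need no clock, and the output is scalar. Put $\ell_j=4^{j-k-1}$. Let $\iota_j=1$ for $j<k$, and let $\iota_k\in\{0,1\}$ indicate whether the first entry of $v_{k+1}$ is positive. Define

$$f(x)=c_0\,\ell_1^2\,\psi\Big(\frac{a_1}{\ell_1}\Big)+c_0\sum_{j=1}^k\iota_j\,\ell_{j+1}^2\,\phi\Big(\frac{2a_j}{\ell_j}\Big)\chi\Big(\frac{x_j}{3\ell_j}\Big)\psi\Big(\frac{a_{j+1}}{\ell_{j+1}}\Big),$$

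with target $1$. Each summand involves at most two consecutive blocks, and its Hessian norm is at most a universal multiple of $c_0$. So a small universal $c_0$ ensures that $\operatorname{Lip}(Df)\le1$ and $|f|\le1/2$. Conditions 1 and 2 of Lemma C.1 hold with $\eta=1/20$.

Consider the box where $x_j=a_jv_j$ and $0\le a_j\le2\ell_j$ for all $j$. Near this box every $\chi$ factor equals $1$. On it, $\partial f/\partial a_j\ge0$, with equality when $a_j=2\ell_j$. The flow therefore stays in the box, and every $a_j$ is nondecreasing.

Suppose that $\iota_k=1$. The residual is at least $1/2$, so $a_1$ reaches $\ell_1$ by time $2/c_0$. Once $a_j\ge\ell_j$, we have $\dot a_{j+1}\ge c_0\ell_{j+1}/2$ until $a_{j+1}$ reaches $\ell_{j+1}$. Hence the output is at least $c_0$ from time $2(k+1)/c_0$ onwards.

If $\iota_k=0$, the output never exceeds $2c_0\sum_{j\le k}\ell_j^2\le2c_0/15$. So for $\mu\ge4k/c_0$, condition 3 holds with $D=c_0/3$, and Lemma C.1 proves part (b). ∎

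## Appendix D: Deferred details from Section 2

The Hessian of $w\mapsto f_w(x)$ is block diagonal, with one block per neuron:

$$\begin{pmatrix}0&\sigma'x^\top\\\sigma'x&\sqrt m\,a_i\,\sigma''xx^\top\end{pmatrix},$$

where $\sigma'$ and $\sigma''$ are evaluated at $\sqrt m\langle u_i,x\rangle$. This block has norm at most $K(1+\sqrt m|a_i|)$. Bounding the operator norm of a difference of Jacobians by its Frobenius norm, we find that $Dh$ is $K(2+\nu)$-Lipschitz on the convex set $\{\sqrt m\|a\|_\infty\le1+\nu\}$.

Everywhere, $\|\partial h/\partial a_i\|\le K/\sqrt m$. Residual norms do not increase, so $|\dot a_i|\le K\sqrt{2R_0}/(\alpha\sqrt m)$ in the true flow and in every pass. All the paths therefore stay in this convex set until time $T$.

Appendix A uses the Lipschitz bound only between points of these paths, so it applies with $\mu=\nu(2+\nu)$. If the $a_i$ are frozen, only the lower right block of the Hessian remains. Then $Dh$ is globally $K$-Lipschitz, and we may take $\mu=\nu$. ∎
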